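\documentclass{llncs}
\usepackage{amsmath, amssymb, hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}

\begin{document}

\title{Algebraic Critical Points of \\ Gaussian Mixture Likelihoods Are Trivial}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
Am\'endola, Drton and Sturmfels showed that maximum likelihood estimation
for Gaussian mixtures leads from rational data to transcendental numbers.
We give a short proof. At an algebraic solution of the likelihood
equations, the Lindemann-Weierstrass Theorem allows one to replace every
exponential by $1$, and the equations then say that all mixture components
are equal. This works for every rational sample, in every dimension, with
no genericity assumption.
\end{abstract}

\section{Introduction}

This note gives a simpler proof of the main theorem of Am\'endola, Drton
and Sturmfels \cite[Theorem 1]{ADS}, which we state as follows:

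\begin{theorem}
\label{thm:main}
For every $n \geq 1$, the maximum likelihood estimator for mixtures of two
$n$-dimensional Gaussians is a transcendental function of the data
over~$\QQ$. Specifically, for a suitable sample $x_1,\ldots,x_N \in \QQ^n$,
the likelihood function has a non-trivial local maximum, and each of its
non-trivial critical points has a transcendental coordinate.
\end{theorem}

As in \cite{ADS}, a parameter vector is {\em non-trivial} if both mixture
weights are positive and the two components differ. Trivial parameters
describe a single Gaussian. The likelihood is unbounded, so the maximum
likelihood estimator (MLE) is understood, again as in \cite{ADS}, in terms
of local maxima. The theorem explains why the ML degree, a basic invariant
in algebraic statistics, is not available for Gaussian mixtures.

The only earlier proof that we know is the original one, and the idea of
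applying the Lindemann-Weierstrass Theorem comes from there. That proof
starts with $n=1$. It expands the critical equation for the mixture weight
into $2^N$ exponentials and computes their coefficients. To make these
nonzero, it moves an isolated critical point along with the data, by the
Implicit Function Theorem. It then appeals to generic data to deal with
coincidences among the exponents, and it adapts the argument to $n \geq 2$
for large $N$.

We use the critical equations for the means and covariances instead, and
we use only the {\em sum} of the coefficients in each of them. It then does
not matter which coefficients vanish or which exponents coincide. The
expansion, the deformation, the genericity and the distinction between
dimensions all disappear. The conclusion is also stronger: it holds for all
rational samples, and for all non-trivial critical points, isolated or not.

Transcendence has since appeared elsewhere in algebraic statistics.
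Closest in spirit is \cite[Theorem 3.7]{GHK}, where Lindemann's theorem
shows that a log-concave MLE with rational input and algebraic heights is a
uniform density. Alexandr \cite{Ale} found transcendental boundary points
of logarithmic Voronoi cells. Am\'endola and Rodriguez \cite{AR}, extending
work of Wang, used Ax's theorem to show that a Gaussian mixture density has
finitely many modes. We do not use these results.

Section~\ref{sec2} contains the argument that replaces the proof in
\cite{ADS}, namely Lemma~\ref{lem:one} and Theorem~\ref{thm:trivial}.
In Section~\ref{sec3} we add a point which that proof does not address:
non-trivial local maxima do exist, in every dimension.

\section{Erasing the Exponentials}
\label{sec2}

We call a vector or matrix {\em algebraic} if all its entries are algebraic
over $\QQ$. Our one tool from number theory is the same as in \cite{ADS};
see \cite[Theorem 1.4]{Bak}.

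\begin{theorem}[Lindemann-Weierstrass]
\label{thm:LW}
Let $W$ be a finite set of algebraic numbers. If
$\sum_{w \in W} b_w e^w = 0$ with algebraic coefficients $b_w$, then all
$b_w$ are zero.
\end{theorem}

We need only the following consequence. It is a standard piece of algebra:
the numbers $e^w$ span a group algebra, and we apply its augmentation map.

\begin{lemma}
\label{lem:one}
Let $P$ be a polynomial in $r$ variables with algebraic coefficients, and
let $u_1,\ldots,u_r$ be algebraic numbers, not necessarily distinct. If
$P(e^{u_1},\ldots,e^{u_r}) = 0$ then $P(1,\ldots,1) = 0$.
\end{lemma}

\begin{proof}
At $(e^{u_1},\ldots,e^{u_r})$, each monomial takes a value $e^w$ with $w$
algebraic. Let $b_w$ be the sum of the coefficients of the monomials of $P$
that give the exponent $w$. Then $\sum_w b_w e^w = 0$, so all $b_w$ vanish
by Theorem~\ref{thm:LW}. Hence $P(1,\ldots,1) = \sum_w b_w = 0$. \qed
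\end{proof}

We now fix notation for the model. The Gaussian density on $\RR^n$ is
\[
\varphi_{\mu,\Sigma}(x) \,=\, \frac{1}{\sqrt{\det(2\pi\Sigma)}}\,
\exp\Bigl(-\frac{1}{2}(x-\mu)^T \Sigma^{-1} (x-\mu)\Bigr) \enspace .
\]
The parameter space $\Theta$ consists of all
$\theta = (\alpha,\mu_1,\mu_2,\Sigma_1,\Sigma_2)$ with $\alpha \in [0,1]$,
$\mu_j \in \RR^n$, and $\Sigma_j$ symmetric and positive definite. We write
$\alpha_1 = \alpha$, $\alpha_2 = 1-\alpha$ and
$f_j = \varphi_{\mu_j,\Sigma_j}$. A sample $x_1,\ldots,x_N \in \RR^n$ has
the likelihood function
\[
L(\theta) \,=\, \prod_{i=1}^N
\bigl(\alpha_1 f_1(x_i) + \alpha_2 f_2(x_i)\bigr) \enspace ,
\]
whose critical points are those of $\ell = \log L$. The sample mean and
covariance are
\[
\bar x \,=\, \frac{1}{N}\sum_{i=1}^N x_i \, , \qquad
S \,=\, \frac{1}{N}\sum_{i=1}^N (x_i-\bar x)(x_i-\bar x)^T \enspace .
\]
For $n=1$, using standard deviations in place of variances affects neither
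the critical points nor their algebraicity.

\begin{theorem}
\label{thm:trivial}
Let $x_1,\ldots,x_N \in \RR^n$ be algebraic. Every algebraic critical point
of $\ell$ with $0 < \alpha < 1$ satisfies $\mu_1 = \mu_2 = \bar x$ and
$\Sigma_1 = \Sigma_2 = S$. Hence every non-trivial critical point has a
transcendental coordinate.
\end{theorem}

\begin{proof}
Fix $j \in \{1,2\}$. Differentiating $\ell$ with respect to $\mu_j$ and
$\Sigma_j^{-1}$ gives the usual likelihood equations
\cite[Section 9.2.2]{Bis}:
\begin{equation}
\label{eq:lik}
\sum_{i=1}^N \gamma_{ij}\,(x_i-\mu_j) \,=\, 0 \, , \qquad
\sum_{i=1}^N \gamma_{ij}\,
\bigl[(x_i-\mu_j)(x_i-\mu_j)^T - \Sigma_j\bigr] \,=\, 0 \enspace .
\end{equation}
The weights in these equations are
\[
\gamma_{ij} \,=\,
\frac{\alpha_j f_j(x_i)}{\alpha_1 f_1(x_i) + \alpha_2 f_2(x_i)}
\,=\, \frac{c_j e^{u_{ij}}}{c_1 e^{u_{i1}} + c_2 e^{u_{i2}}} \enspace ,
\]
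where $c_k = \alpha_k/\sqrt{\det \Sigma_k} > 0$ and
$u_{ik} = -\frac12 (x_i-\mu_k)^T \Sigma_k^{-1}(x_i-\mu_k)$ are algebraic.
Note that the powers of $2\pi$ have cancelled.

Each scalar equation in (\ref{eq:lik}) reads $\sum_i \gamma_{ij} a_i = 0$
with algebraic numbers $a_i$. Equivalently, the polynomial
\[
P(z) \,=\, \sum_{i=1}^N a_i \, c_j z_{ij}
\prod_{h \neq i} (c_1 z_{h1} + c_2 z_{h2})
\]
vanishes at $z_{ik} = e^{u_{ik}}$. Lemma~\ref{lem:one} gives
$c_j (c_1+c_2)^{N-1} \sum_i a_i = 0$, so $\sum_i a_i = 0$. In other words,
the equations (\ref{eq:lik}) remain true when the weights $\gamma_{ij}$ are
deleted. The first then says $\mu_j = \bar x$, and the second says
$\Sigma_j = S$. \qed
\end{proof}

\begin{remark}
\label{rmk:means} \rm
The same proof works for any number of components; only the sums over the
components become longer. Moreover, the conclusion $\mu_j = \bar x$ uses
only that the data and $\theta$ are algebraic, that $\alpha_j > 0$, and
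that the derivative of $\ell$ with respect to $\mu_j$ vanishes. It therefore
holds under any constraints on the weights and covariance matrices.
\end{remark}

The next example, which is not needed for Theorem~\ref{thm:main}, applies
this to a model in which a global maximum exists.

\begin{example} \rm
Take $n=1$, a common unknown variance $\sigma^2$, and the sample
$(-1,0,1)$. We claim that $L$ attains its maximum, and that no maximizer is
algebraic.

One of the three data points is at distance at least $1/2$ from both means.
Hence $L \leq \sigma^{-3} e^{-1/(8\sigma^2)}$, which tends to zero as
$\sigma \to 0$ or $\sigma \to \infty$. Moving a mean to the nearest point
of $[-1,1]$ does not decrease $L$. So the maximum is attained.

The best single Gaussian has likelihood $L_0 = (4\pi e/3)^{-3/2}$. At
$(\alpha,\mu_1,\mu_2,\sigma^2) = (\frac13,-1,\frac12,\frac16)$, we keep
only the first component at the data point $-1$, and only the second at $0$
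and $1$, to get
\[
L \,>\, \frac{4}{27}\,(\pi e/3)^{-3/2} \,=\, \frac{32}{27}\, L_0 \enspace .
\]
Every maximizer thus has $0<\alpha<1$ and $\mu_1 \neq \mu_2$. By
Remark~\ref{rmk:means}, it has a transcendental coordinate.
\end{example}

\section{Two Distant Clusters}
\label{sec3}

Theorem~\ref{thm:trivial} applies to every rational sample. It remains to
find one sample for which there is a non-trivial estimate.

\begin{problem}
In each dimension $n$, find a rational sample whose likelihood function has
a non-trivial local maximum.
\end{problem}

Separated clusters are the natural candidates. They were used in
\cite[Theorem 3]{ADS} to produce many critical points for $n=1$, by
tracking the EM algorithm. We need just one local maximum, and a limit
argument is enough.

\begin{theorem}
\label{thm:exists}
Let $y_1,\ldots,y_m \in \RR^n$ be points that do not lie in an affine
hyperplane. For every sufficiently long vector $v \in \RR^n$, the
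likelihood function of the sample $y_1,\ldots,y_m,\,y_1+v,\ldots,y_m+v$ has
a non-trivial local maximum.
\end{theorem}

We use the textbook MLE for a single Gaussian \cite[Section 3.2]{And}. If
$\bar y$ and $S_y$ are the sample mean and covariance of such points
$y_1,\ldots,y_m$, then $S_y$ is positive definite and
\begin{equation}
\label{eq:single}
G(\mu,\Sigma) \,:=\, \prod_{i=1}^m \varphi_{\mu,\Sigma}(y_i)
\,\leq\, \det(2\pi e\, S_y)^{-m/2} \enspace ,
\end{equation}
with equality if and only if $(\mu,\Sigma) = (\bar y,S_y)$.

\begin{proof}[of Theorem~\ref{thm:exists}]
Put $\mu_2 = \nu + v$ and $g = \varphi_{\nu,\Sigma_2}$. In the coordinates
$\eta = (\alpha,\mu_1,\nu,\Sigma_1,\Sigma_2) \in \Theta$, the likelihood
function is
\[
L_v(\eta) \,=\, \prod_{i=1}^m
\bigl(\alpha_1 f_1(y_i) + \alpha_2\, g(y_i-v)\bigr)
\bigl(\alpha_1 f_1(y_i+v) + \alpha_2\, g(y_i)\bigr) \enspace .
\]
As $\|v\| \to \infty$, the terms $g(y_i-v)$ and $f_1(y_i+v)$ tend to zero,
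uniformly on compact subsets of $\Theta$. So $L_v$ converges, uniformly on
such sets, to
\[
L_\infty(\eta) \,=\,
\alpha^m (1-\alpha)^m \, G(\mu_1,\Sigma_1)\, G(\nu,\Sigma_2) \enspace .
\]
By (\ref{eq:single}), the only maximizer of $L_\infty$ is
$\eta^* = (\frac12,\bar y,\bar y,S_y,S_y)$. Fix a closed ball $B$ around
$\eta^*$ in the interior of $\Theta$. The inequality
\begin{equation}
\label{eq:hill}
L_v(\eta^*) \,>\, \max_{\partial B} L_v
\end{equation}
holds for $L_\infty$, and hence for all long $v$. The maximum of $L_v$ on
$B$ is then attained in the interior of $B$, so it is a local maximum on
$\Theta$. For long $v$, all points of $B$ are non-trivial, because
$0<\alpha<1$ and $\mu_2 - \mu_1 = v + (\nu-\mu_1) \neq 0$ on $B$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:exists} to the origin and the $n$ standard unit
vectors, with a long vector $v \in \QQ^n$. This gives a rational sample of
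size $N=2n+2$ with a non-trivial local maximum. By
Theorem~\ref{thm:trivial}, this maximum has a transcendental coordinate, as
does every other non-trivial critical point.

The assertion about functions follows. Inequality (\ref{eq:hill}) survives
small changes of the data, so non-trivial local maxima exist for all
samples $x$ in a nonempty open set $U \subset \RR^{nN}$. Let
$\hat\theta(x)$ be any choice of them, on any such set. Suppose that each
coordinate satisfies an equation $Q_k(x,\hat\theta_k(x)) = 0$ with
$0 \neq Q_k \in \QQ[x,t]$. Pick a rational $x \in U$ at which no $Q_k(x,t)$
is the zero polynomial in $t$. Then $\hat\theta(x)$ is algebraic, which
contradicts Theorem~\ref{thm:trivial}. \qed
\end{proof}

\section{Conclusion}

For rational data, an algebraic solution of the likelihood equations
(\ref{eq:lik}) also solves the unweighted equations, and these determine a
single Gaussian. This one observation accounts for the transcendence of the
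MLE. We close by checking that the result also holds under two other common
conventions for handling the unbounded likelihood.

\begin{remark} \rm
One may select, among the local maxima, one with the largest likelihood.
For the samples in Theorem~\ref{thm:exists} with $v$ long, this is never a
trivial point. Indeed, since $L_v \geq L_\infty$, the local maximum found
there has likelihood at least $L_\infty(\eta^*) > 0$. The whole sample has
covariance $S = S_y + \frac14 vv^T$. By (\ref{eq:single}), applied to all
$2m$ points, trivial parameters have likelihood at most
$\det(2\pi e\, S)^{-m}$, and this tends to zero as $\|v\| \to \infty$.
\end{remark}

\begin{remark} \rm
One may instead confine $(\Sigma_1,\Sigma_2)$ to a nonempty compact set of
pairs of positive definite matrices, and maximize globally. Then the sample
$(v,-v)$ suffices, with $v \in \QQ^n$ long. The maximum is attained,
because projecting $\mu_j$ onto the segment $[-v,v]$, in the inner product
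given by $\Sigma_j^{-1}$, does not decrease $L$. By Remark~\ref{rmk:means},
at an algebraic maximizer each component of positive weight has mean $0$.
For such parameters, $L \to 0$ uniformly as $\|v\| \to \infty$. But $L$
stays bounded away from zero at $\alpha = \frac12$, $\mu_1 = v$,
$\mu_2 = -v$. Hence every global maximizer has a transcendental coordinate.
\end{remark}

Since Theorem~\ref{thm:trivial} needs no genericity, it can be applied to
data as they are given. For instance, \cite[Theorem 3]{ADS} provides $K$
non-trivial critical points for the sample
$(1,\,1.2,\,2,\,2.2,\,\ldots,\,K,\,K{+}0.2)$. We now see that none of them
is algebraic.

\end{document}
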